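\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\QEX}{\mathsf{QEX}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Simple Quantum Algorithms and Lower Bounds\\
for Learning Linear Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krivcenko, Nguyen and de Wolf recently determined the quantum query complexity
of learning linear threshold functions (LTFs) in three access models. We prove
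their three results again, at full strength, from textbook tools.
\begin{enumerate}
\item With real membership queries, $\Theta(\log(n/\eps))$ queries are needed
to learn an LTF to Gaussian error $\eps$. The algorithm estimates a single
vector. The lower bound is a reduction from ordered search in a random plane,
which replaces a multiplicative adversary argument.
\item The support of a Majority function on at most $k$ of $n$ bits is found
with $\Theta(\log k)$ queries. We Fourier sample a median four times and then
run Bernstein--Vazirani once. No semidefinite program, Krawtchouk polynomial or
transducer is used. The algorithm has $O(n\log^2k)$ gates.
\item With a unitary preparing Gaussian examples, a homogeneous LTF takes
$\Theta(n^{1/4}/\sqrt\eps)$ queries. One high-frequency sample from the
ordinary Fourier transform points along the normal vector. This removes the
Hermite transform, symmetrization and tomography, and with them the $n/\eps^2$
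term in the gate count.
\end{enumerate}
\end{abstract}

\section{Introduction}

\subsection{Linear threshold functions}

A unit vector $w\in\R^n$ and a number $\theta$ define the LTF
$f_{w,\theta}(x)=\sgn(\ip wx-\theta)$, where $\sgn(0)=1$. The
\emph{homogeneous} LTFs are the functions $f_w=f_{w,0}$. We measure the error
of a hypothesis $h$ by $d_{\gamma_n}(h,f)=\Pr_{x\sim\gamma_n}[h(x)\ne f(x)]$,
where $\gamma_n$ denotes both the standard Gaussian distribution and its
density.

Classical learners pay linearly for the dimension. They need
$\Omega(n\log(1/\eps))$ membership queries~\cite{KMT} or $\Omega(n/\eps)$
random examples~\cite{Long} to reach error $\eps$. By counting, they also need
$\log_2\binom nk$ queries to find the $k$ bits on which a Majority function
depends.

For the last problem, Belovs~\cite{Belovs} obtained $O(k^{1/4})$ quantum
queries from the adversary bound. Montanaro and Shao~\cite{MS} came within a
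logarithmic factor of this by amplified Fourier sampling. Krivcenko, Nguyen and
de Wolf~\cite{KNW} then found the optimal quantum bounds for all three
problems. Their proofs, which are the only ones we know of, use different
machinery for each bound.

\subsection{Overview of our results}

We prove all three upper bounds and all three lower bounds of~\cite{KNW},
including the guarantees on gates and depth. No result of that paper is
assumed. Table~\ref{tab} compares the ingredients.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|p{6.1cm}|p{5.3cm}|}
\hline
& \textbf{Proof in \cite{KNW}} & \textbf{Proof here}\\\hline
Real queries, upper & endpoint test, offset search, Jordan's algorithm,
recovery of $(w,\theta)$ & Jordan's algorithm\\\hline
Real queries, lower & multiplicative adversary, Hermite multiplier bound,
spherical polynomials & ordered search in a random plane\\\hline
Majority, upper & dual adversary, Krawtchouk expansions, vector-valued
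corrections, transducers & Fourier sampling of a median,
Bernstein--Vazirani\\\hline
Majority, lower & adversary bound, cycle lemma & the same, condensed\\\hline
Examples, upper & amplified Hermite transform, symmetrization, tomography &
amplified Fourier transform\\\hline
Examples, lower & Assouad's lemma, Gaussian surface area &
two targets in a random plane\\\hline
\end{tabular}
\caption{Four bounds are proved by a different route. The first row keeps the
main idea of~\cite{KNW} and removes the steps around it. The fourth row is
their argument, included to make the paper complete.}
\label{tab}
\end{table}

\subsection{General LTFs from real membership queries}

A membership query is the unitary
$\ket x\ket b\mapsto\ket x\ket{b\oplus\bar f(x)}$, where $\bar f=(1-f)/2$.

\paragraph{The Algorithm.}
As in~\cite{KNW}, and before that in quantum convex
optimization~\cite{vAGGW,CCLW}, we evaluate a real function by binary search
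and pass it to Jordan's gradient algorithm~\cite{Jordan}. We choose a different
function. Seen from a point $p$ outside it, a hyperplane has the equation
$\ip g{y-p}=1$, and the one vector $g$ carries both $w$ and $\theta$. So there
is no offset to estimate and no separate case for large thresholds.

\begin{theorem}[{\cite[Theorem 1.1]{KNW}}]\label{thm:real-up}
Let $n\ge2$ and $0<\eps\le1/2$. With $O(\log(n/\eps))$ membership queries to
$f_{w,\theta}$ and $O(n\log^3(n/\eps))$ other gates, a quantum algorithm finds,
with probability at least $2/3$, a hypothesis $h$ with
$d_{\gamma_n}(h,f_{w,\theta})\le\eps$.
\end{theorem}

\paragraph{Matching Lower Bound.}
Call an algorithm an \emph{$\eps$-learner} if, for every unit vector $w$, it
outputs with probability at least $2/3$ a classical hypothesis $h$ with
$d_{\gamma_n}(h,f_w)\le\eps$. The hypothesis need not be an LTF. Place $w$ in a
random plane that we know and the learner does not. Only about a $1/n$ fraction
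of the learner's squared error falls in that plane. It therefore locates $w$ on
a circle to within $O(\eps/\sqrt n)$, which solves ordered search on
$\Omega(\sqrt n/\eps)$ items.

\begin{theorem}[{\cite[Theorem 1.2]{KNW}}]\label{thm:real-low}
There is a constant $\eps_0>0$ such that, for $n\ge2$ and $0<\eps\le\eps_0$,
every quantum $\eps$-learner makes $\Omega(\log(n/\eps))$ membership queries,
even if it may query arbitrary real points.
\end{theorem}

\subsection{Majority from Boolean membership queries}

Identify a point of $\{-1,1\}^n$ with the set $S$ of its positive coordinates.
The homogeneous LTF with equal positive weights on a hidden set $A$ then has
$f_A(S)=1$ exactly when $|A\cap S|\ge|A|/2$.

\paragraph{The Algorithm.}
Assign a number to each coordinate. Binary search with $f_A$ computes the
median of the numbers assigned to $A$. A variable of Majority has influence
$\Theta(|A|^{-1/2})$, but a variable of the median has \emph{constant}
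influence. A few Fourier samples of the median therefore reveal half of $A$.
That half serves as a ruler with which to count $|A\cap S|$ exactly, and the
Bernstein--Vazirani algorithm~\cite{BV} returns the rest.

The separate ingredients are familiar. Fourier sampling finds influential
variables in~\cite{AS,MS}, Bernstein--Vazirani solves coin-weighing problems
in~\cite{TS,INRT}, and the classical algorithm in~\cite[Appendix A.1]{KNW}
begins with a binary search for the middle element of $A$. Our contribution is
to apply Fourier sampling to the median and to reuse its output as the ruler.

\begin{theorem}[{cf.\ \cite[Theorems 4.5 and 4.10]{KNW}}]\label{thm:maj-up}
Let $2\le k\le n$ and $1\le|A|\le k$. For any constant error probability, a
quantum algorithm identifies $A$ with $O(\log k)$ queries to $f_A$,
$O(n\log^2k)$ other gates, and non-oracle depth $O(\log n\log k)$.
\end{theorem}

The gate count in~\cite{KNW} is $O(n\log n\log k)$.

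\paragraph{Matching Lower Bound.}
We follow~\cite{KNW}, working on a cube in place of a slice. The norm estimate
is shared with ordered search.

\begin{theorem}[{\cite[Theorems 4.6 and C.1]{KNW}}]\label{thm:maj-low}
Let $k\ge2$. Identifying $A$ takes $\Omega(\log k)$ quantum queries under the
promise $1\le|A|\le k$ if $n\ge k$, and under the promise $|A|=k$ if $n\ge2k$.
\end{theorem}

\subsection{Homogeneous LTFs from quantum examples}

The oracle $\QEX$ is any unitary that maps $\ket0$ to
$\ket{\psi_w}=\int\sqrt{\gamma_n(x)}\ket x\ket{\bar f_w(x)}\,dx$. The learner
may also apply its inverse, and must succeed however the unitary acts on other
states. We use the discretization of~\cite{KNW}. For a power of two $M$, let
\[
\Delta=\sqrt{4\pi/M},\qquad \Lambda=\Delta\cdot\{-M/2,\dots,M/2-1\}^n,\qquad
\QEX_M\ket0\ \propto\ \sum_{x\in\Lambda}\sqrt{\gamma_n(x)}\ket x\ket{\bar f_w(x)}.
\]

\paragraph{The Algorithm.}
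The function $f_w\sqrt{\gamma_n}$ jumps in the direction $w$ and is smooth
orthogonally to it. A Fourier sample is therefore a heavy-tailed multiple of
$w$ plus noise of length about $\sqrt n$. With probability $\Theta(1/R)$ it has
length about $R=\Theta(\sqrt n/\eps)$, and then its direction is $\eps$-close
to $\pm w$. Amplitude amplification finds such a sample in $O(\sqrt R)$ steps.

Amplifying the high end of a spectrum is also the plan of~\cite{MS,KNW}. The
idea that a jump produces a heavy Fourier tail, from which a quantum algorithm
can read a normal vector, appears in Liu's work on curvelets~\cite{Liu}.

\begin{theorem}[{cf.\ \cite[Theorem 5.8]{KNW}}]\label{thm:ex-up}
There is a constant $C$ with the following property. Let $n\ge2$,
$0<\eps<1/2$, and $M\ge Cn^{5/2}/\eps^3$. With $O(n^{1/4}/\sqrt\eps)$ uses of
$\QEX_M$ and its inverse and $O(n^{5/4}\eps^{-1/2}\log^2M)$ other gates, a
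quantum algorithm finds, with probability at least $2/3$, a unit vector
$\tilde w$ with $\|\tilde w-w\|\le\eps$.
\end{theorem}

This covers the grid of~\cite{KNW}, which has
$M=\Theta(n^{13/4}(n/\eps^2)^{49/16})$ with a large constant. There the gate
count drops from $\widetilde O(n^{5/4}/\sqrt\eps+n/\eps^2)$ to
$\widetilde O(n^{5/4}/\sqrt\eps)$.

\paragraph{Matching Lower Bound.}
It is observed in~\cite{KNW} that two nearby targets give a bound of
$\Omega(1/\sqrt\eps)$. In a random plane the targets can be $\sqrt n$ times
closer, and the same argument gives the full bound.

\begin{theorem}[{\cite[Theorem 5.12]{KNW}}]\label{thm:ex-low}
For $n\ge2$ and $0<\eps\le1/(8\pi)$, every quantum $\eps$-learner uses $\QEX$
and its inverse $\Omega(n^{1/4}/\sqrt\eps)$ times. The same holds for $\QEX_M$
with $M$ as in Theorem~\ref{thm:ex-up}.
\end{theorem}

\section{Preliminaries}

\subsection{Notation and standard tools}

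We write $[n]=\{1,\dots,n\}$ and $[N]_0=\{0,\dots,N-1\}$. Gates act on any one
or two qubits, and clean ancillas are available. A deterministic query
algorithm can be run in superposition and uncomputed at constant-factor cost.
By rotation invariance, $d_{\gamma_n}(f_u,f_v)=\angle(u,v)/\pi$, and a slab
$\{x:|\ip wx-\theta|\le t\}$ with $\|w\|=1$ has Gaussian measure at most $t$.

\paragraph{Phase estimation \cite[Theorem 11]{BHMT}.}
Apply the inverse quantum Fourier transform to
$N^{-1/2}\sum_{x\in[N]_0}e^{2\pi i\alpha x}\ket x$ and measure, obtaining $y$.
For every integer $j\ge2$, the number $y/N$ is within $j/N$ of $\alpha$ modulo
$1$, except with probability at most $1/(2j-2)$.

\paragraph{Amplitude amplification \cite[Section 2]{BHMT}.}
Suppose that measuring $V\ket0$ gives a marked outcome with probability at
least $p$. Then $O(p^{-1/2})$ uses of $V$, $V^\dagger$, the marking test and
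the reflection about $\ket0$ produce a marked outcome with probability at least
$0.99$. This outcome has the original distribution conditioned on being marked.

\subsection{Adversary bound}

Suppose an input $z$ from a finite set $Z$ must be identified with probability
at least $3/5$. Let $\Gamma\ne0$ be a symmetric nonnegative $Z\times Z$ matrix
with zero diagonal. For a query $q$, let $\Gamma_q$ keep the entries $(z,z')$
on which the answers to $q$ differ and set the others to zero. The positive
adversary bound~\cite{Amb,HS} says that
$\Omega(\|\Gamma\|/\max_q\|\Gamma_q\|)$ queries are necessary. The next lemma
is the ordered-search argument of H{\o}yer, Neerbek and Shi~\cite{HNS} in block
form.

\begin{lemma}\label{lem:adv}
Suppose each query $q$ asks whether $X_q(z)\ge0$, for a known function
$X_q:Z\to\Z$. If every row sum of $\Gamma$ is at least $H$, and
\begin{equation}\label{eq:level}
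\sum_{z':\,X_q(z')=X_q(z)+d}\Gamma(z,z')\le\frac1{|d|}
\qquad\text{for all $q$, $z$ and $d\neq0$,}
\end{equation}
then identifying $z$ takes $\Omega(H)$ queries.
\end{lemma}

\begin{proof}
The all-ones vector shows $\|\Gamma\|\ge H$. For $i,j\ge1$, consider the block
of $\Gamma$ with rows $X_q=-i$ and columns $X_q=j-1$. Its row and column sums
are at most $1/(i+j-1)$, and hence so is its norm. The matrix $\Gamma_q$ is
bipartite and consists of these blocks and their transposes. So $\|\Gamma_q\|$
is at most the norm of the Hilbert matrix $(1/(i+j-1))_{i,j\ge1}$, which is
$\pi$~\cite{Choi}.
\end{proof}

In \emph{ordered search}, $j\in[N]_0$ is hidden and query $t$ asks whether
$j\ge t$. Taking $X_t(j)=j-t$ and $\Gamma(j,j')=1/|j-j'|$ for $j\neq j'$ gives
the bound $\Omega(\log N)$.

\section{Learning LTFs over \texorpdfstring{$\R^n$}{Rn} from Membership Queries}

\subsection{Quantum algorithm}

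Write $f=f_{w,\theta}$. Choose $p\in\{0,\dots,15\}^n$ uniformly, query $f(p)$,
and put $c=\theta-\ip wp$. Some $|w_i|$ is at least $1/\sqrt n$. Once the other
coordinates of $p$ are fixed, at most one value of $p_i$ gives
$|c|<1/(2\sqrt n)$. So with probability at least $15/16$ the vector $g=w/c$ is
defined and $\|g\|\le2\sqrt n$. We assume this from now on. Then
\begin{equation}\label{eq:polar}
\ip wy-\theta=c\,(\ip g{y-p}-1),\qquad\text{so}\qquad
f(y)=f(p)\sgn(1-\ip g{y-p})
\end{equation}
for all $y$ off the separating hyperplane.

\begin{lemma}[Estimating $g$]\label{lem:g}
For $0<\delta<1$, one can find $\tilde g$ with $\|\tilde g-g\|\le\delta$, with
probability at least $7/8$, using $O(\log(n/\delta))$ queries and
$O(n\log^3(n/\delta))$ gates.
\end{lemma}

\begin{proof}
Let $B=128n$, and let $N$ be the least power of two above $nB(8n+1)/\delta$.
For $x\in[N]_0^n$, the number $v=\ip gx$ lies in $[-2nN,2nN]$.
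By~\eqref{eq:polar}, a query at $p+rx$ certifies $rv\le1$ or $rv\ge1$, so it
compares $v$ with $1/r$. Given $t$ in that interval, move $t$ away from zero by
$1/4$ and round the reciprocal. This gives an $O(\log N)$-bit number $r\ne0$
with $|1/r-t|\le1/2$. Bisection with these comparisons keeps $v$ within $1/2$
of the current interval. After $O(\log N)$ steps, each using $O(n\log^2N)$
gates, it returns $\tilde v(x)$ with $|\tilde v(x)-\ip gx|\le1$.

Run this on the uniform superposition, apply the phase
$e^{2\pi i\tilde v(x)/B}$, and uncompute. The result is within $2\pi/B<1/16$ of
the product state
\[
\bigotimes_{j=1}^n\ \frac1{\sqrt N}\sum_{x_j\in[N]_0}e^{2\pi i(g_j/B)x_j}\ket{x_j}.
\]
On this state, phase estimation finds all the numbers $g_j/B\in(-1/4,1/4)$ to
within $(8n+1)/N\le\delta/(nB)$, except with probability
$n\cdot1/(16n)=1/16$. Using the approximate state adds at most $1/16$ to the
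failure probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real-up}]
Put $D=32\sqrt n/\eps$ and $\delta=\eps/(4D^2)$. Apply Lemma~\ref{lem:g} and
output $h(y)=f(p)\sgn(1-\ip{\tilde g}{y-p})$. The choice of $p$ and the
estimation both succeed with probability at least $13/16$.

For $y\sim\gamma_n$ we have $\E\|y-p\|\le16\sqrt n$, so $\|y-p\|\le D$ except
with probability $\eps/2$. If such a $y$ has $h(y)\ne f(y)$, then
$|\ip g{y-p}-1|\le\delta D\le1/2$. This forces $\|g\|D\ge1/2$, that is,
$|c|\le2D$. Now~\eqref{eq:polar} gives $|\ip wy-\theta|\le2\delta D^2=\eps/2$,
and this slab has measure at most $\eps/2$.
\end{proof}

\subsection{A matching lower bound}

Let $(u,v)$ be a uniformly random orthonormal pair in $\R^n$, and put
\[
w_\beta=u\cos\beta+v\sin\beta,\qquad\sigma=30\eps/\sqrt n.
\]
The following lemma applies to any oracle that is determined by the target $w$.

\begin{lemma}[Random plane]\label{lem:plane}
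Let $n\ge2$ and $\eps\le1/(8\pi)$, and run an $\eps$-learner on the target
$w_\beta$. From $u$, $v$ and its output one can compute an angle that, for
every fixed $\beta$, is within $\sigma$ of $\beta$ modulo $2\pi$ with
probability at least $3/5$.
\end{lemma}

\begin{proof}
From the hypothesis $h$ alone, choose a unit vector $\tilde w$ minimizing
$d_{\gamma_n}(h,f_{\tilde w})$. Output the polar angle of the point
$(\ip{\tilde w}u,\ip{\tilde w}v)$.

Write $w=w_\beta$ and $w'=w_{\beta+\pi/2}$. Condition on $w$ and on a
successful $h$. Then $\angle(\tilde w,w)\le2\pi\eps\le1/4$ by the triangle
inequality. So $\ip{\tilde w}w\ge0.96$, and the component of $\tilde w$ in
$w^\perp$ has length at most $2\pi\eps$. The pair $(w,w')$ is a uniformly
random orthonormal pair, and the oracle depends only on $w$. Hence $w'$ is
still uniform on the unit sphere of $w^\perp$, and
\[
\E\ip{\tilde w}{w'}^2\le\frac{(2\pi\eps)^2}{n-1}\le\frac{8\pi^2\eps^2}n .
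\]
By Markov's inequality,
$|\ip{\tilde w}{w'}|\le\sqrt{80}\,\pi\eps/\sqrt n\le0.96\sigma$ with
conditional probability at least $9/10$. The error in the angle is then
$\arctan(|\ip{\tilde w}{w'}|/\ip{\tilde w}w)\le\sigma$. Finally,
$\frac23\cdot\frac9{10}=\frac35$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real-low}]
Let $N=\lfloor\pi/(3\sigma)\rfloor$. To solve ordered search for a hidden
$j\in[N]_0$, draw $(u,v)$ and run the learner on $w_\beta$ with
$\beta=3\sigma j\in[0,\pi)$. For any $x\in\R^n$, the sign of
$\ip ux\cos\beta+\ip vx\sin\beta$ is a monotone function of $\beta\in[0,\pi)$.
So a membership query at $x$ is simulated coherently by one comparison with
$j$, whose threshold and orientation are computed from $x,u,v$.
Lemma~\ref{lem:plane} recovers $j$ with probability at least $3/5$. The learner
therefore makes $\Omega(\log N)$ queries, which is $\Omega(\log(n/\eps))$ when
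$\eps_0$ is small enough.
\end{proof}

\section{Learning Majority from Boolean Queries}

\subsection{Quantum algorithm}

Put $a=|A|$ and $m=\lceil a/2\rceil$. The algorithm knows neither number. Let
$Q$ be the least power of two with $Q\ge4k^2$. For $x\in[Q]_0^n$, let $\med(x)$
be the $m$-th smallest of the numbers $(x_i)_{i\in A}$, counted with
multiplicity. Then
\begin{equation}\label{eq:med}
\med(x)\le t\quad\Longleftrightarrow\quad f_A(\{i:x_i\le t\})=1,
\end{equation}
so binary search computes $\med(x)$ with $\log_2Q=O(\log k)$ queries.

\begin{lemma}[Sampling the support]\label{lem:sample}
One coherent evaluation of $\med$ yields a random subset of $A$ that contains
each $i\in A$ with probability at least $3/8$.
\end{lemma}

\begin{proof}
Prepare $Q^{-n/2}\sum_x\ket x\ket{\med(x)}$. Apply a Hadamard gate to each
qubit of $x$, measure these qubits to get $(y_1,\dots,y_n)$, and output
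$\{i:y_i\ne0\}$. Before the Hadamard gates, the event $y_i=0$ corresponds to
the projector $\frac1Q\sum_{s,s'}\ket{s'}\bra s$ on register $i$. Taking its
expectation gives
\[
\Pr[y_i\ne0]=\Pr[\med(x)\ne\med(x')],
\]
where $x$ is uniform and $x'$ is $x$ with coordinate $i$ drawn afresh. This is
zero if $i\notin A$.

Let $i\in A$. The $a+1$ numbers $(x_j)_{j\in A}$ and $x'_i$ are distinct except
with probability at most $\binom{a+1}2/Q\le1/4$. Condition on this and sort
them as $z_1<\dots<z_{a+1}$. The two medians come from deleting $x_i'$ or $x_i$
from this list. Deleting one of the lowest $m$ entries gives the median
$z_{m+1}$, and deleting any other gives $z_m$. The ranks of $x_i$ and $x_i'$
are a uniformly random pair of distinct ranks, so the medians differ with
probability
\[
2\cdot\frac ma\cdot\frac{a+1-m}{a+1}\ \ge\ \frac12.\qedhere
\]
\end{proof}

\begin{lemma}[Completing the support]\label{lem:ruler}
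Given $K\subseteq A$ with $|K|\ge a/2$, one coherent evaluation of $\med$ and
its inverse determine $A$ with certainty.
\end{lemma}

\begin{proof}
For $S\subseteq[n]\setminus K$, let $x^S$ take the value $0$ on $S$, the values
$1,2,\dots,|K|$ in order on $K$, and the value $Q-1$ elsewhere. Its sorted
values on $A$ begin with $|A\cap S|$ zeros, followed by $1,2,\dots,|K|$. Since
$|A\cap S|\le a/2\le m\le|K|$,
\[
\med(x^S)=m-|A\cap S|.
\]
Apply the phase $(-1)^{\med(x^S)}$ to the uniform superposition over $S$. The
resulting state is proportional to $\sum_S(-1)^{|A\cap S|}\ket S$, which
Hadamard gates turn into $\ket{A\setminus K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maj-up}]
Let $K$ be the union of $r$ independent samples from Lemma~\ref{lem:sample}.
Then $K\subseteq A$ and $\E|A\setminus K|\le(5/8)^ra$. By Markov's inequality,
Lemma~\ref{lem:ruler} applies except with probability $2(5/8)^r$. This is below
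$1/3$ for $r=4$, and below any given constant for some constant $r$. The
algorithm makes $O(\log k)$ queries.

It remains to count gates. Let $b=\log_2Q$. One step of the
search~\eqref{eq:med} copies the $b$-bit threshold to $n$ places by CNOT trees,
runs $n$ comparators in parallel, queries, and uncomputes. This takes $O(nb)$
gates and depth $O(\log n+b)=O(\log n)$, and there are $O(b)$ steps in all. To
form $x^S$ we also need the rank of each element of $K$. The ranks are prefix
sums of the indicator of $K$ and are at most $k$. One pass up and down a binary
tree computes them with $O(n)$ additions of $b$-bit numbers in $O(\log n)$
layers, hence with $O(nb)$ gates and depth $O(b\log n)$.
\end{proof}

\subsection{A matching lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:maj-low}]
Let $\ell=\lfloor k/2\rfloor$ for the first promise and $\ell=k$ for the
second. Restrict to the sets $A_z=\{2i-z_i:i\in[\ell]\}$ with
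$z\in\{0,1\}^\ell$. We apply Lemma~\ref{lem:adv} with
$X_S(z)=|A_z\cap S|-\lceil\ell/2\rceil$ and
\[
\Gamma(z,z')=\frac1{s\binom\ell s}\qquad
\text{when $z,z'$ have Hamming distance $s\ge1$.}
\]
Every row sum is $\sum_{s\le\ell}1/s=\Omega(\log k)$.

To check~\eqref{eq:level}, fix $S$, $z$ and $d$. Flipping bit $i$ of $z$
changes $X_S$ by an amount in $\{-1,0,1\}$ that does not depend on the other
bits. Flip the bits in uniformly random order, and let $Y_s$ be the total
change after $s$ flips. The left side of~\eqref{eq:level} is
$\sum_s\frac1s\Pr[Y_s=d]$. Negating $Y$ if necessary, we may assume $d>0$.

We use the cycle lemma~\cite{DM}: if $s$ steps in $\{-1,0,1\}$ sum to $d$, then
at least $d$ of their $s$ cyclic shifts first reach $d$ at the last step. To
see this, repeat the steps periodically and let $\tau_h$ be the first time the
walk reaches height $h$. Then $s\le\tau_s<\dots<\tau_{s+d}\le\tau_s+s$. The
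times $\tau_s,\dots,\tau_{s+d-1}$ are distinct modulo $s$, and the $s$ steps
ending at each of them form such a shift.

The distribution of the first $s$ steps of $Y$ is invariant under cyclic
shifts. Hence $\frac ds\Pr[Y_s=d]$ is at most the probability that $Y$ first
visits $d$ at time $s$. These probabilities sum to at most $1$, which
proves~\eqref{eq:level}.
\end{proof}

\section{Learning Homogeneous LTFs from an Example Oracle}

For $x\in\R^n$, let $\bar x\in\Delta\Z^n$ be $x$ rounded down in each
coordinate. The cell $\bar x+[0,\Delta)^n$ has diameter $\rho=\Delta\sqrt n$.
We fix a large constant $C_0$ and then a small constant $\kappa\le1$. If the
constant $C$ in Theorem~\ref{thm:ex-up} is large enough, then
\begin{equation}\label{eq:par}
\rho\le\kappa R^{-3/2},\qquad\text{where }R=C_0\sqrt n/\eps.
\end{equation}
The cells of $\Lambda$ fill a cube of half-width $2\pi/\Delta>5R$. Call
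$y\in\Lambda$ \emph{marked} if $R\le\|y\|\le4R$. Call it \emph{bad} if it is
marked and lies at distance more than $\eps R/10$ from the line $\R w$. Let $E$
and $E'$ be the unions of the cells of the marked and the bad points.

\subsection{The Fourier transform of a halfspace}

We use the unitary Fourier transform
$\widehat\Psi(\xi)=(4\pi)^{-n/2}\int\Psi(x)e^{-i\ip x\xi/2}dx$, which commutes
with rotations and fixes $\sqrt{\gamma_n}$. Put $\Phi=f_w\sqrt{\gamma_n}$ and
$\omega=\sqrt{\gamma_1}$.

\begin{lemma}[High frequencies point along $w$]\label{lem:tail}
Let $\xi$ have density $|\widehat\Phi|^2$. If $C_0$ is large enough, then
$\Pr[\xi\in E]=\Omega(1/R)$ and $\Pr[\xi\in E']\le\Pr[\xi\in E]/400$.
\end{lemma}

\begin{proof}
In coordinates whose first axis is $w$, we have
$\Phi=(\sgn\cdot\,\omega)\otimes\omega^{\otimes(n-1)}$. So $\xi=sw+z$, where
$z$ is a standard Gaussian in $w^\perp$ and $s$ is independent of $z$.
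Integration by parts shows that the density of $s$ is
\[
\frac1\pi\Bigl(\int_0^\infty\omega(t)\sin\tfrac{st}2\,dt\Bigr)^2
=\frac4{\pi s^2}\Bigl(\omega(0)+\int_0^\infty\omega'(t)\cos\tfrac{st}2\,dt\Bigr)^2 .
\]
By the Riemann--Lebesgue lemma, this is $\Theta(s^{-2})$ once $|s|$ exceeds an
absolute constant. Also $\E\,e^{\|z\|^2/4}\le2^{n/2}$, so
$\Pr[\|z\|\ge R/3]\le2^{n/2}e^{-R^2/36}\le e^{-R^2/72}$.

If $2R\le|s|\le3R$ and $\|z\|<R/3$, then $\xi\in E$. This proves the first
claim, with a constant independent of $C_0$. If $\xi\in E'$ and $\|z\|<R/3$,
then $|s|\ge R/3$ and $\|z\|\ge\eps R/20$, because $\rho\le1$. Independence and
Markov's inequality give
\[
\Pr[\xi\in E']\le e^{-R^2/72}+O\Bigl(\frac1R\Bigr)\cdot\frac{400n}{(\eps R)^2}
=O\Bigl(\frac1{C_0^2R}\Bigr).\qedhere
\]
\end{proof}

\subsection{Discretization}

Identify the basis state $\ket x$, for $x\in\Lambda$, with $\Delta^{-n/2}$
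times the indicator of its cell. This embeds the states isometrically in
$L^2(\R^n)$. Let $\phi$ be the normalization of
$\sum_{x\in\Lambda}f_w(x)\sqrt{\gamma_n(x)}\ket x$. Define $F$ by
$\bra yF\ket x=M^{-n/2}e^{-i\ip xy/2}$. As $\Delta^2/2=2\pi/M$, the operator
$F$ applies the inverse quantum Fourier transform modulo $M$ to each
coordinate.

\begin{lemma}\label{lem:disc}
Both $\|\phi-\Phi\|$ and $\|\mathbf 1_E\,(F\phi-\widehat\Phi)\|$ are
$O(R\rho+\sqrt\rho)=O(\sqrt{\kappa/R})$.
\end{lemma}

\begin{proof}
On a one-dimensional cell $I$, Cauchy--Schwarz gives
$|\omega(\bar t)-\omega(t)|^2\le\Delta\int_I\omega'^2$. So rounding moves
$\omega$ by at most $\Delta\|\omega'\|$ in $L^2$. Truncating at
$\pm2\pi/\Delta$ moves it by $O(\Delta)$, and normalizing at most doubles the
error. Taking the $n$-th tensor power gives
$\||\phi|-\sqrt{\gamma_n}\|=O(n\Delta)=O(R\rho)$. The signs $f_w(\bar x)$ and
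$f_w(x)$ differ only in the slab $|\ip wx|\le\rho$, which contributes at most
$2\sqrt\rho$. This bounds $\|\phi-\Phi\|$.

For $b\in[0,\Delta)^n$, let $D_b$ multiply a function of $x$ by
$e^{-i\ip{\bar x}b/2}$. For $\xi=y+b$ with $y\in\Lambda$, integrating cell by
cell gives $\widehat\phi(\xi)=\mu(\xi)\chi(\xi)$, where
\[
\mu(\xi)=\E_{a}\,e^{-i\ip a\xi/2},\qquad
\chi(y+b)=\Delta^{-n/2}\bra yFD_b\ket\phi ,
\]
and $a$ is uniform in $[0,\Delta)^n$. Set $\chi=0$ outside the cells of
$\Lambda$. Summing over $y$ and integrating over $b$ shows that $\|\chi\|=1$
and $\|\chi-F\phi\|^2=\E_b\|D_b\phi-\phi\|^2$. For every $b$,
\[
\|D_b\phi-\phi\|\le2\|\phi-\Phi\|+\|D_b\Phi-\Phi\|
\le2\|\phi-\Phi\|+\tfrac\rho2\bigl(\E_{x\sim\gamma_n}\|\bar x\|^2\bigr)^{1/2}
\le2\|\phi-\Phi\|+\rho\sqrt n.
\]
On $E$ we have $|\mu(\xi)-1|\le\rho\|\xi\|/2\le3R\rho$. The second bound now
follows from
\[
\|\mathbf 1_E(F\phi-\widehat\Phi)\|\le
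\|F\phi-\chi\|+\|\mathbf 1_E(1-\mu)\chi\|+\|\widehat\phi-\widehat\Phi\|
\]
and Plancherel's theorem. The last equality in the statement
is~\eqref{eq:par}.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:ex-up}]
Let $\alpha=\|\mathbf 1_E\widehat\Phi\|$. Lemma~\ref{lem:tail} gives
$\alpha=\Omega(R^{-1/2})$ and $\|\mathbf 1_{E'}\widehat\Phi\|\le\alpha/20$. For
small $\kappa$, the errors in Lemma~\ref{lem:disc} are at most $\alpha/20$, so
\[
\|\mathbf 1_EF\phi\|\ge0.95\alpha,\qquad\|\mathbf 1_{E'}F\phi\|\le0.1\alpha.
\]
Apply $\QEX_M$, then a Hadamard gate to the label and $F$ to the point. The
component with label $1$ is $F\phi/\sqrt2$. Amplify the event that the label is
$1$ and the point is marked. This takes $O(\sqrt R)=O(n^{1/4}/\sqrt\eps)$
rounds. Each uses $O(1)$ queries and $O(n\log^2M)$ gates for $F$, the norm test
and the reflection. With probability at least $0.99$ we obtain a marked point
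$y$, and it is bad with probability at most $(0.1/0.95)^2<0.02$.

Suppose $y$ is not bad, and let $u=y/\|y\|$. One of $\pm u$, say $u^*$, makes
an angle of at most $\arcsin(\eps/10)\le\pi\eps/20$ with $w$. In particular,
$\|u^*-w\|\le\eps$. To find the sign, measure one more example $(x,f_w(x))$ and
output $\tilde w=f_w(x)f_u(x)\,u$. This equals $u^*$ whenever
$\ip{u^*}x\ip wx>0$.

The law of $x$ is within total variation distance
$\|\phi-\Phi\|\le1/20$ of that of $\bar X$, where $X\sim\gamma_n$. The numbers
$\ip{u^*}X$ and $\ip wX$ have opposite signs with probability at most
$\eps/20$. Rounding preserves both strict signs unless $X$ lies in one of two
slabs, each of measure at most $\rho$. The total failure probability is at most
$0.01+0.02+1/20+\eps/20+2\rho<1/3$.
\end{proof}

\subsection{A matching lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:ex-low}]
As in~\cite{KNW}, take the oracle to be the reflection
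$U_w=2\ket{e_w}\bra{e_w}-I$, where $e_w$ is the normalization of
$\ket0+\ket{\psi_w}$. Since $\langle0|\psi_w\rangle\ge0$, that sum has norm at
least $\sqrt2$, and $U_w\ket0=\ket{\psi_w}$. Hence
\[
\|U_w-U_{w'}\|=O(\|\psi_w-\psi_{w'}\|),\qquad
\|\psi_w-\psi_{w'}\|^2=2d_{\gamma_n}(f_w,f_{w'})=\tfrac2\pi\angle(w,w').
\]
Our assumptions give $3\sigma<\pi$. By Lemma~\ref{lem:plane}, a learner making
$T$ queries decides between $\beta=0$ and $\beta=3\sigma$, and is right with
probability at least $3/5$ in each case. For every $(u,v)$, the two oracles
differ by $O(\sqrt\sigma)$ in operator norm, as do their inverses. Replacing
the queries one at a time~\cite{BBBV} shows that the final states differ by
$O(T\sqrt\sigma)$. This must be at least $3/5-2/5$, so
$T=\Omega(\sigma^{-1/2})=\Omega(n^{1/4}/\sqrt\eps)$.

After a Hadamard gate on the label, the discrete example state is
$(|\phi|\otimes\ket0+\phi\otimes\ket1)/\sqrt2$. The continuous one is the same
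with $\Phi$ in place of $\phi$. By Lemma~\ref{lem:disc} they differ by
$O(R^{-1/2})=O(\sqrt\sigma)$. So the discrete states of the two targets also
differ by $O(\sqrt\sigma)$, and the argument applies to $\QEX_M$.
\end{proof}

\section{Conclusion and open problems}

Each of the three optimal algorithms is Fourier sampling of a suitable
function: a linear form, a median, or the signed Gaussian itself. Both
continuous lower bounds reduce to problems on a circle. We leave two questions.
\begin{enumerate}
\item Does Theorem~\ref{thm:maj-low} also follow from ordered search by a
direct reduction?
\item It is asked in~\cite{KNW} whether the results extend to polynomial
threshold functions. For a curved boundary, a high-frequency sample should be
normal to the boundary at an unknown point. Do a few such samples suffice for
learning?
\end{enumerate}

\end{document}
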